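# Token Selectivity Gives Fixed-Size State-Space Models Exactly the Power of Two-Variable Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Clocked diagonal selective state-space models are universal on every finite horizon, but the known construction has width exponential in the horizon. We determine which discrete causal rules remain within reach when the model may not grow. We consider stacks of selective scans with positive token-dependent gates and polynomial couplings and readouts. The clock is arbitrary, and neither the weights nor their precision are bounded. Such a stack approximates a family of Boolean rules at fixed size if and only if the family is defined by one sentence of two-variable first-order logic, after a position-dependent relabeling of the tokens. Thus every analog solution can be replaced by a bounded number of searches for first and last occurrences. For regular languages the criterion is decidable, and its failure forces polynomial width. We also classify the cost of a single layer: for every regular language with a blank token, the optimal width is constant, polylogarithmic, polynomial, or exponential in a power of the horizon, according to explicit algebraic conditions.

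## 1 Introduction

A selective state-space model (SSM) lets the current token set the rate at which each memory coordinate decays (Gu and Dao, 2024). Maruyama (2026) proved that this operation is universal. One diagonal scan with a clock, gates in $(0,1)$, and a linear readout approximates any continuous causal map on a compact domain and a finite horizon. The construction assigns a coordinate to every representative prefix, so its width is exponential in the horizon.

A scan runs in linear time only while its size stays fixed. The next question is therefore which rules selectivity can express without help from growing width.

Existing characterizations of fixed-size SSMs assume finite precision and parameters that do not depend on position or horizon (Sarrof et al., 2024; Shakerinava et al., 2026). Their lower bounds repeat an input block and examine the iterates of one map. The universal model has no such map, because its clock lets every position use different real parameters. It can also cancel very large terms against each other, so rounding its gates can destroy its output.

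We show that the answer is nevertheless a classical discrete class. At fixed size, stacks of token-gated scans approximate exactly the Boolean rules definable in $\mathrm{FO}^2[<]$, first-order logic with two variables, once each token is given a position-dependent label. We do not assume that the rule is regular, time invariant, or computable.

The reason lies in a multiplicative identity. If two input blocks exchange their tokens at some positions, the product of their accumulated gates is unchanged. We prove that a small scan cannot detect such an exchange at many locations. A decomposition of the time axis then turns this one obstruction into a logical description of the rule.

Our results are the following.

- We characterize the Boolean rules that token-gated stacks approximate at a size independent of the horizon (Theorem 3.1).
- For regular languages we prove a decidable gap between constant and polynomial width (Corollary 3.2).
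- For the single layer of Maruyama (2026), we show that regular languages with a blank token fall into exactly four width regimes (Theorem 3.3).
- We extend the characterization to short convolutions and to gates driven by discrete features from earlier layers (Section 5).

Section 2 defines the models. Section 3 proves the characterization, using an obstruction established independently in Section 4. Sections 5 and 6 treat extensions and earlier work. Appendix A proves the single-layer classification.

## 2 Token-gated selective scans

### 2.1 Causal rules and the fixed-size problem

Let $X$ be a finite token set. A *rule* of horizon $T$ is a sequence of maps $f_t:X^t\to\{0,1\}$, $1\le t\le T$. A model *$\varepsilon$-approximates* the rule if $|\widehat y_t-f_t(x_{1:t})|\le\varepsilon$ for every input and every $t\le T$. Throughout, $0<\varepsilon<1/2$. Different horizons may use unrelated parameters.

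We allow a finite-state preprocessor. A *front end* with $G$ states computes $v_t=\nu_t(v_{t-1},x_t)\in[G]$ from a fixed $v_0$. The scan receives the *edge* $a_t=(v_{t-1},x_t)$. The basic case is $G=1$, where $a_t$ is the token itself.

### 2.2 Stacks and their triangular form

**Definition 2.1 (Token-gated stack).** A stack of depth $L$, total width $N$, and degree $p\ge1$ starts from $h_0=0$ and computes

$$h^l_t=\lambda^l_t(a_t)\odot h^l_{t-1}+P^l_t(a_t;h^1_t,\dots,h^{l-1}_t),\qquad \widehat y_t=P_t(a_t;h^1_t,\dots,h^L_t). \tag{1}$$

The gates have coordinates in $(0,1)$. The maps $P^l_t$ and $P_t$ are polynomials of degree at most $p$ in their state arguments. All gates and coefficients are arbitrary functions of $(t,a_t)$.

With $G=L=1$ and a linear readout, this is the model of Maruyama (2026, Definition 2.1). We call that case a *single layer*.

**Lemma 2.2 (Triangular form).** *The output of a stack can be written as*

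$$\widehat y_t=c_t(a_t)^\top A_t(a_t)\cdots A_1(a_1)h, \tag{2}$$

*where the $A_t(a)$ are lower triangular $n\times n$ matrices with positive diagonal. One can take $n\le(N+1)^{(p+1)^L}$, and $n=N+1$ if $p=1$. Conversely, on a finite horizon, every such system with nonnegative diagonals is a limit of stacks of degree $1$ and total width $n$.*

*Proof.* Give the coordinates of layer $l$ weight $(p+1)^{l-1}$. By induction on $l$, each coordinate at time $t$ is its gate times its previous value, plus a polynomial of smaller weighted degree in the previous state. Hence each monomial in the state is updated to a positive multiple of itself, plus monomials of smaller weight. List the monomials of weight at most $p(p+1)^{L-1}$ in order of weight. This gives (2). If $p=1$, the coordinates and the constant $1$ suffice.

For the converse, increase the diagonal entries slightly. Multiply all matrices by a small $\kappa>0$, so that their diagonals lie in $(0,1)$, and divide $c_t$ by $\kappa^t$. Use one coordinate per layer and inject $A_1(a_1)h$ at time $1$. The leading principal submatrices are invertible. Thus the lower coordinates at time $t-1$ are linear functions of those at time $t$, as (1) requires. □

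### 2.3 Two-variable logic and search programs

A sentence of $\mathrm{FO}^2[<]$ over a finite alphabet $\Gamma$ quantifies over the positions of a word. It may compare positions and test their letters, using only two variable names. We use the following theorem of Schützenberger (1976) and Thérien and Wilke (1998). A language is definable in $\mathrm{FO}^2[<]$ if and only if it is a finite disjoint union of *unambiguous products*

$$\Gamma_0^*\,b_1\,\Gamma_1^*\cdots b_k\,\Gamma_k^*,\qquad \Gamma_i\subseteq\Gamma,\quad b_i\in\Gamma. \tag{3}$$

Unambiguous means that each word has at most one factorization of this form.

A *search program* starts with pebbles just outside both ends of a word. In one step it chooses a gap between consecutive pebbles and a subset of $\Gamma$. It then pebbles and reads the first, or the last, position of the gap with a letter in that subset, or learns that there is none. Its choices may depend on earlier answers. It accepts or rejects within a fixed number of steps. Moving to an adjacent position and searching between any two pebbles each take a bounded number of steps.

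The words that produce a given sequence of answers form a product (3). The $b_i$ are the pebbled letters, and $\Gamma_i$ consists of the letters not excluded from the $i$th gap. Any factorization of this form reproduces the run, so the product is unambiguous. Every search program therefore defines an $\mathrm{FO}^2[<]$ language.

## 3 Fixed-size approximation and two-variable logic

### 3.1 Main theorem

For a sentence $\psi$ over $\Gamma$, call $f$ a *$\psi$-rule* if there are maps $\pi_t$ from edges to $\Gamma$ such that

$$f_t(x_{1:t})=1\iff \pi_1(a_1)\cdots\pi_t(a_t)\text{ satisfies }\psi\qquad(1\le t\le T).$$

**Theorem 3.1 (Characterization of fixed-size selectivity).**

*(a) For every $N,L,p,G$ and $\varepsilon<1/2$, there are a finite alphabet and an $\mathrm{FO}^2[<]$ sentence $\psi$ with the following property. Every rule that is $\varepsilon$-approximated by a stack with these parameters is a $\psi$-rule, whatever its token set and horizon.*

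*(b) For every $\mathrm{FO}^2[<]$ sentence $\psi$ there is an $N$ such that every $\psi$-rule, of any horizon, is approximated to any accuracy by a stack of degree $1$ and total width $N$ with the same front end.*

*Proof.* For (a), we extract a time-varying automaton, decompose the time axis, and evaluate the automaton by a search program. Write the stack in the form (2). In this proof, *bounded* means bounded in terms of $n,G,\varepsilon$ only.

**(i) A finite automaton.** Call two prefixes of the same length equivalent if they have the same front-end state and the same output after every nonempty continuation.

Fix a length and a front-end state. The future outputs of the stack form a vector indexed by continuations. This vector is linear in the current state, so it lies in a space of dimension at most $n$. Its supremum norm is at most $3/2$, and inequivalent prefixes give vectors at distance at least $1-2\varepsilon$. By comparison of volumes, the number of classes is at most

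$$Q=\left\lfloor\left(1+\frac3{1-2\varepsilon}\right)^n\right\rfloor. \tag{4}$$

For each time and each reachable front-end state, choose a surjection from $[Q]$ onto its classes, and one representative index for each class. We consider only edges that leave reachable states. Such an edge $a$, going from $v$ to $v'$, defines an *arrow* $\eta(a)=(v,\phi,v')$. Here $\phi:[Q]\to[Q]$ sends an index to the representative of the successor class.

Compose arrows from left to right when their endpoints match, and let the product be a formal symbol $0$ otherwise. This gives a semigroup $\mathcal A$ of bounded size. Extend $\eta$ multiplicatively to sequences of edges over time intervals. Its value is nonzero exactly on paths.

**(ii) Types of intervals.** A *crossover* of two edge sequences $x,y$ is a sequence $z$ with $z_t\in\{x_t,y_t\}$ for every $t$. The *type* of an interval $I$ is

$$E(I)=\{(\eta(x),\eta(y),\eta(z)):\ x,y\text{ are edge sequences on }I,\ z\text{ is a crossover of them}\}.$$

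For adjacent intervals, $E(I\cup J)=E(I)E(J)$. Types therefore lie in the finite semigroup of subsets of $\mathcal A^3$.

The factorization forest theorem (Simon, 1990) states that every word over a finite semigroup can be bracketed as a tree whose height is bounded in terms of the semigroup. Each internal node has either two children, or children that all have the same idempotent product. Apply it to the types of the positions $1,\dots,T$. The nodes of the tree are intervals, and the tree does not depend on the input.

Let $k_0\ge2$ be the bound of Proposition 4.2 for dimension $n$ and $\gamma=\frac23(1-2\varepsilon)$. Call a node *long* if it has more than $k_0$ children. The children of a long node share a type $E=E^2$. Its first projection $S$ is a semigroup, and $E$ contains $(s,s',s)$ and $(s,s',s')$ for all $s,s'\in S$. We claim that

$$e=e^2\ne0,\quad (e,e,c)\in E,\quad c\ne0\quad\Longrightarrow\quad ece=e. \tag{5}$$

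Suppose otherwise. Both $e$ and $c$ are loops at one front-end state. Multiplying the triple on both sides by $(e,e,e)$, we may assume that $c=ece\ne e$.

Each child then has paths $x,y$ of value $e$ and a crossover path $z$ of value $c$. Let $w$ be the complementary crossover, so that $\{z_t,w_t\}=\{x_t,y_t\}$ as multisets. It is also a path: at each time the two heads match the two next tails, and $z$ uses one matching pair. Diagonal entries multiply along a path, so the matrices of these four paths satisfy

$$A(x)_{ii}A(y)_{ii}=A(z)_{ii}A(w)_{ii}. \tag{6}$$

Choosing $x$ or $y$ in every child gives total value $e$. Replacing exactly one choice by $z$ gives $c$. These two arrows send some index to different representatives. Hence some prefix and some continuation give them different rule outputs. Fix that prefix and continuation. The resulting stack output, multiplied by $\pm\frac23$, contradicts Proposition 4.2. This proves (5).

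**(iii) Testing a child one position at a time.** Fix a long node. For a nonzero idempotent $e\in S$, let

$$F_e=\{s\in S: e\in SsS\}.$$

Every factor of a product equal to $e$ lies in $F_e$, since the product can be padded with $e$ on both sides. Let $s,s'\in F_e$, and write $e=asb=a's'b'$. We derive three properties.

*(P1) If $(s,s',c)\in E$ and $c\ne0$, then $c\in F_e$.* The source of $c$ is that of $s$ or of $s'$, and likewise for its target. Choose $a''\in\{a,a'\}$ and $b''\in\{b,b'\}$ with $a''cb''\ne0$. Apply (5) to
$$(a,a',a'')(s,s',c)(b,b',b'')=(e,e,a''cb'').$$

*(P2) If $ss'\ne0$, then $ss'\in F_e$.* Apply (P1) to $(s,a',s)(b,s',s')=(sb,a's',ss')$.

*(P3) If $ese\ne0$, then $ese=e$.* Apply (5) to $(a,e,e)(s,e,s)(b,e,e)=(e,e,ese)$.

Call an edge at position $t$ *$e$-admissible* if it lies on a path across the child containing $t$ whose value is in $F_e$. Then

$$\text{a path across a child has value in }F_e\iff\text{all its edges are }e\text{-admissible}. \tag{7}$$

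One direction is the definition. For the other, let $z$ have only admissible edges. Suppose that a path with value in $F_e$ agrees with $z$ before time $t$. From time $t$ on, switch to a path that witnesses the admissibility of $z_t$. By (P1), the new path has value in $F_e$, and it agrees with $z$ through time $t$. Induction gives (7).

We also need a uniqueness property.

*(P4) If $e,e'$ are nonzero idempotents with $F_e=F_{e'}$, then at most one $s\in F_e$ satisfies $s=ese'$.* Let $s,s'$ be two such elements. Write $e=asb$. Replacing $b$ by $e'be$, we may assume that $b=e'be$. Then $b\in F_e$, and (P2) and (P3) give $sb=e$ and $bs'=e'$. Hence $s=se'=sbs'=es'=s'$.

**(iv) The search program.** Let the label $\pi_t(a)$ record the arrow $\eta(a)$, and the rule output at time $t$ as a function of the index at time $t-1$. For each ancestor of $t$, listed by depth, let it also record:

- whether $t$ is its first position, and whether $t$ is its last;
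- whether it is long;
- if it is long, the type of its children and the set of $e$ for which $a$ is $e$-admissible.

The label alphabet is bounded. Searches can locate the boundaries of nodes. By (7), they can also find the first or last child in a given range whose value is outside $F_e$.

We show, by induction on height, that a bounded search computes $\eta$ on any range of consecutive children of a node. A leaf is read from its label. If the node is not long, evaluate its children one at a time.

For a long node we use a second induction, on the size of a set $U\subseteq S\setminus\{0\}$ known to contain the values of all children in the range. If $U$ is empty, so is the range. Call a nonzero idempotent $e$ *proper* if $U\not\subseteq F_e$.

From the left end of the range, find the longest initial run of children whose values lie in a single $F_e$ with $e$ proper. The run may be empty. Evaluate it using the smaller set $U\cap F_e$, and then evaluate the next child. Call the run together with this child a *chunk*. By maximality, no $F_e$ with $e$ proper contains all the child values of a chunk.

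Continue to form chunks. By Ramsey's theorem, every sufficiently long sequence in $\mathcal A$ has a consecutive product that is idempotent. So after boundedly many chunks, either the range is exhausted or some consecutive chunks have an idempotent product $e\ne0$. In the second case all their child values lie in $F_e$. Thus $e$ is not proper, and $U\subseteq F_e$. We have now evaluated an initial part of the range whose value $\alpha$ satisfies $\alpha=\alpha e$.

Apply the same procedure from the right to the rest of the range. Either it is exhausted, or we evaluate a final part with value $\beta=e'\beta$, where $U\subseteq F_{e'}$.

Both $e$ and $e'$ are nonzero products of elements of $U$. By (P2), $e\in F_{e'}$ and $e'\in F_e$, so $F_e=F_{e'}$. Let $\mu$ be the product over the unread middle part, omitted if that part is empty. The range has value $\alpha(e\mu e')\beta$. By (P2), $e\mu e'\in F_e$, so by (P4) this element is determined by $S,e,e'$. The middle part need not be read. This completes both inductions.

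Finally, $[1,t-1]$ is a union of boundedly many ranges, namely the left siblings of $t$ and of its ancestors. The program evaluates them, obtains the index at time $t-1$, and reads $f_t$ from the last label. The program depends only on $n,G,\varepsilon$. On words that do not arise as label sequences, we let it reject if it gets stuck or exceeds its step bound. Section 2.3 converts it into the sentence $\psi$, which proves (a).

**(v) Scan realization.** For a product (3) and a letter $b$, take the matrix indexed by $0,\dots,k$ with diagonal entries $\mathbf 1[b\in\Gamma_i]$ and $(i,i-1)$ entries $\mathbf 1[b=b_i]$. The $(k,0)$ entry of the product of these matrices along a word counts its factorizations. By unambiguity, it is the indicator of (3). Take the direct sum over the disjoint products defining $\psi$, substitute $b=\pi_t(a_t)$, and apply Lemma 2.2. This proves (b). □

### 3.2 Resource bounds for regular languages

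A language defines a rule by membership of each prefix. In this subsection $G=1$.

**Corollary 3.2 (Constant or polynomial width).** *For every regular language and fixed $\varepsilon<1/2$, exactly one of the following holds, and one can decide which.*

1. *Stacks of degree $1$ and bounded total width approximate it at every horizon.*
2. *Stacks of degree $1$ need total width $\Omega(T^{1/10})$ at any depth. Stacks of any fixed depth and degree need total width $T^{\Omega(1)}$.*

*Proof.* Define types using the syntactic monoid in place of $\mathcal A$. There is one front-end state, so the formal symbol $0$ does not occur. Choose $s$ such that intervals of length $s$ have idempotent type, and test the finite condition (5). If it holds, steps (iii)–(v) apply to the partition into blocks of length $s$. If it fails, the argument of step (ii) gives $T/s-O(1)=O(n^{10})$. Lemma 2.2 converts this into the stated bounds. □

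Parity falls under the second alternative. So does the occurrence of the bigram $aa$. The words $babb$ and $bbab$ have the same idempotent value, while their crossover $baab$ contains the bigram.

For a single layer, a finer classification holds. A token is a *blank* if inserting or deleting it never changes membership. Let $f$ be the indicator of a regular language, and let $M$ be its syntactic monoid. Write $v\approx v'$ if, for every word $w$, the difference $f(uvw)-f(uv'w)$ does not depend on the word $u$. This is a congruence. Its quotient $M'$ is a quotient of $M$, which we call the *difference monoid*. A finite monoid is *aperiodic* if it satisfies $s^{k+1}=s^k$ for some $k$.

**Theorem 3.3 (Four width regimes).** *Fix $\varepsilon<1/4$ and a regular language with a blank. Let $N(T)$ be the least width of a single layer that $\varepsilon$-approximates it up to horizon $T$. Exactly one row of the following table applies.*

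| | Condition | $N(T)$ | Example, ignoring blanks |
|---|---|---|---|
| (a) | $M'$ is aperiodic and commutative | $\Theta(1)$ | the last token is $a$ |
| (b) | $M'$ is aperiodic and noncommutative, and its idempotents are central | $(\log T)^{\Theta(1)}$ | the word is $ab$ |
| (c) | neither (a) nor (b), and every irreducible complex representation of $M$ has dimension $1$ | $T^{\Theta(1)}$ | the first token is $a$; parity |
| (d) | $M$ has an irreducible complex representation of dimension at least $2$ | between $2^{\Omega(\sqrt T)}$ and $2^{O(T)}$ | the word contains $aa$ |

The proof is in Appendix A. Any language with a blank and bounded width is regular: pad prefixes to a common length and apply (4). Row (a) therefore describes all languages with a blank that a single layer handles at fixed size.

## 4 Positive gates cannot detect many crossovers

The off-diagonal entries and readout coefficients in (2) may be arbitrarily large, so we cannot perturb the matrices. We use exact linear relations between outputs instead. For a dimension $n$ and a gap $0<\gamma\le1$, set

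$$m=\left\lceil\frac{50n^2}{\gamma}\right\rceil,\quad \delta=\frac{\gamma}{100nm^2},\quad \theta=\frac{\gamma}{16mn},\quad \ell=m+\left\lceil\frac{2n\log(1/\theta)}{\delta}\right\rceil. \tag{8}$$

Let $\mathbf 1_j$ denote the $j$th unit vector of $\{0,1\}^m$.

**Lemma 4.1 (Nearly constant gates).** *For $1\le j\le m$, let $B_j(0),B_j(1)$ be real lower triangular $n\times n$ matrices with $B_j(1)_{ii}=(1+r_{ij})B_j(0)_{ii}$ and $|r_{ij}|\le\delta$. Suppose that*
$$H(\xi)=c^\top B_m(\xi_m)\cdots B_1(\xi_1)h$$
*satisfies $|H|\le2$ on $\{0,1\}^m$. Then $H(0)-H(\mathbf 1_j)<\gamma/2$ for some $j$.*

*Proof.* Write $H(\xi)=\sum_U H_U\prod_{j\in U}\xi_j$. The coefficient $H_U$ is obtained by using $D_j=B_j(1)-B_j(0)$ for $j\in U$ and $B_j(0)$ elsewhere. Put $\sigma_k=\max_{|U|=k}|H_U|$. Inclusion–exclusion gives $\sigma_k\le2^{k+1}$.

Suppose that $|U|>n$, and choose $j_1<\dots<j_n$ in $U$. Let $V_i$ be the space of vectors whose first $i$ coordinates vanish. Every lower triangular matrix preserves each $V_i$. The matrix $D_{j_i}-r_{ij_i}B_{j_i}(0)$ has zero $(i,i)$ entry, so it maps $V_{i-1}$ into $V_i$. Substituting these $n$ matrices for the $D_{j_i}$ therefore makes the product zero. Expanding it gives

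$$\sigma_k\le\sum_{i=1}^n\binom ni\delta^i\sigma_{k-i}\qquad(k>n).$$

Since $\sum_{i\ge1}\binom ni(2n)^{-i}<1$, induction yields $\sigma_k\le2^{n+1}(2n\delta)^{k-n}$ for all $k$. The terms of degree greater than $2n$ thus contribute at most

$$\sum_{k>2n}m^k\sigma_k\le2\sum_{k>2n}\bigl(2m\sqrt{n\delta}\bigr)^k\le2\sum_{k\ge3}5^{-k}<1.$$

Deleting them leaves a multilinear polynomial $P$ of degree at most $2n$. It satisfies $|P|\le3$ on $\{0,1\}^m$, and hence on $[0,1]^m$. Markov's inequality for $q(s)=P(s,\dots,s)$ on $[0,1]$ gives $|q'(0)|\le2(2n)^2\cdot3=24n^2$. But $-q'(0)=\sum_j\bigl(H(0)-H(\mathbf 1_j)\bigr)$, and $m\gamma/2\ge25n^2$. □

**Proposition 4.2 (A crossover obstruction).** *Consider $k$ blocks, each with four options $x,y,z,w$, and call $x$ and $y$ safe. For each block $b$, let the $A_b(o)$ be lower triangular $n\times n$ matrices with positive diagonals that satisfy (6). Suppose that*
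$$g(o)=c^\top A_k(o_k)\cdots A_1(o_1)h$$
*satisfies $|g|\le1$. Suppose also that $g(o)\ge g(o')+\gamma$ whenever $o$ is safe in every block and $o'$ is safe except for exactly one $z$. Then $k<m(n+1)\ell=O_\gamma(n^{10})$.*

*Proof.* Suppose otherwise. Form $m$ consecutive segments, each consisting of $n+1$ groups of $\ell$ blocks. Fix any surplus blocks to $x$. Define the *spread* of coordinate $i$ in block $b$ by

$$d_{ib}=\log\frac{\max_o A_b(o)_{ii}}{\min_{o\text{ safe}}A_b(o)_{ii}}\ge0 .$$

By (6), $A_b(z)_{ii}/A_b(x)_{ii}=A_b(y)_{ii}/A_b(w)_{ii}$. The left side is at most $e^{d_{ib}}$, and the right side is at least $e^{-d_{ib}}$. Hence

$$\left|\log\frac{A_b(z)_{ii}}{A_b(x)_{ii}}\right|\le d_{ib}. \tag{9}$$

Treat each segment separately, starting with no coordinate cancelled. Process its groups in order.

*Cancellation.* Suppose that an uncancelled coordinate $i$ has total spread at least $\log(1/\theta)$ in the current group. Then the group has a safe choice $o$ and a choice $o'$ whose matrices satisfy $A(o)_{ii}=\theta'A(o')_{ii}$ with $0<\theta'\le\theta$. Assign the matrix $A(o)-\theta'A(o')$ to the group. Its $(i,i)$ entry is zero. Declare $i$ cancelled and move to the next group.

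*Selection.* There are at most $n$ cancellations, so we reach a group where none is possible. There the spreads of the uncancelled coordinates sum to less than $n\log(1/\theta)$. By (8), at least $m$ of its blocks have $d_{ib}\le\delta/2$ for every uncancelled $i$. In one such block, let a bit choose $x$ or $z$. Fix all remaining blocks of the segment to $x$.

Let $B_j(0),B_j(1)$ be the resulting matrices of segment $j$. Cancelled diagonal entries vanish in both. By (9), the other diagonal entries have ratios within $\delta$ of $1$. Thus the matrices have the form required by Lemma 4.1.

Expand the at most $mn$ cancellation matrices. This writes $H(\xi)$ as one value of $g$, plus other values with total absolute coefficient at most $(1+\theta)^{mn}-1\le\gamma/8$. The leading choice is safe for $\xi=0$, and is safe except for one $z$ for $\xi=\mathbf 1_j$. Therefore $|H|\le2$ and $H(0)-H(\mathbf 1_j)\ge3\gamma/4$ for every $j$. This contradicts Lemma 4.1. □

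## 5 Convolutions, neural couplings, and cascades

**Short convolutions.** Mamba applies a short causal convolution before its scan. We model this by a front end that stores a fixed number of recent tokens. Let $\mathrm{FO}^2[<,+1]$ denote two-variable logic with an additional successor relation.

**Corollary 5.1.** *Fix $X$ and $\varepsilon$. A family of rules is $\varepsilon$-approximated by stacks of bounded width, degree, and window length if and only if there is one $\mathrm{FO}^2[<,+1]$ sentence that defines each rule after a position-dependent relabeling of single tokens.*

*Proof.* The $\mathrm{FO}^2[<,+1]$ languages are those obtained by applying an $\mathrm{FO}^2[<]$ sentence to the sequence of past windows of some fixed length (Thérien and Wilke, 1998). For the forward direction, apply Theorem 3.1(a) and label $x_t$ by the pair consisting of $x_t$ and the finite table $\pi_t$. For the converse, a window of labels is a function of $t$ and the window of tokens, so Theorem 3.1(b) applies. □

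**Neural couplings.** Theorem 3.1(a) also holds for stacks in the zero-order-hold form

$$h^l_t=\lambda^l_t(a_t)\odot h^l_{t-1}+\bigl(1-\lambda^l_t(a_t)\bigr)\odot B^l_t(a_t;h^1_t,\dots,h^{l-1}_t).$$

Here each $B^l_t$ has coordinates in $[-1,1]$, and these maps and the readout are $\Lambda$-Lipschitz in the states for the maximum norm. The sentence then depends on $\Lambda$ in place of $p$.

To see this, note that the states remain in $[-1,1]^N$. Replace each map by a Bernstein polynomial with error $\tau$. This preserves the range of $B^l_t$, and the degree depends only on $N,\Lambda,\tau$. Each update is a convex combination, so the error in a layer is at most $\tau$ plus $\Lambda$ times the error in the lower layers, uniformly in time. For small $\tau$ the total error stays below $1/2$.

**Gates that read earlier features.** A *$k$-stage network* is a sequence of $k$ token-gated stacks. Each has finitely many outputs, all always within $\varepsilon$ of $\{0,1\}$. The gates and coefficients of a stage may read the token, the clock, and the rounded current outputs of earlier stages. A *$k$-level logical cascade* is defined in the same way, with each stage replaced by a relabeling and finitely many $\mathrm{FO}^2[<]$ sentences evaluated on prefixes.

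**Corollary 5.2.** *For every $k$, the families of rules computed by $k$-stage networks of bounded width, degree, and number of outputs are exactly those computed by $k$-level logical cascades with fixed sentences.*

*Proof.* Theorem 3.1(b) realizes each logical level by one stage. Conversely, give each stage the front end formed by the automata of step (i) for all earlier outputs. By induction it has a bounded number of states, so Theorem 3.1(a) applies. Step (iv) computes the automaton index at time $t-1$ as well as the output. Finitely many sentences at each level therefore supply the front-end state needed by the next. □

## 6 Relation to existing expressivity theorems

Maruyama (2026) proves universality for the single layer and gives smaller realizations for targets with short nonnegative factorizations. Theorem 3.3 supplies lower bounds for that same model and shows that superpolynomial width is unavoidable even for very small automata. Muça Cirone et al. (2024) describe the closures of diagonal, dense, and chained selective models when the size may grow.

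Several works study SSMs through formal languages. Merrill et al. (2024) give circuit upper bounds at logarithmic precision. Sarrof et al. (2024) show that, at finite precision, SSMs with nonnegative gates model exactly the star-free languages among regular languages. Their gates may read lower layers, and Corollary 5.2 identifies what each round of such access contributes when the features are discrete. Shakerinava et al. (2026) classify the groups tracked at each depth at finite precision. Alsmann et al. (2026) realize temporal logics in SSMs, Nowak et al. (2026) examine the role of the arithmetic model, and Zubić et al. (2026) prove joint bounds on dimension and precision. Berndt et al. (2026) obtain a width bound for real diagonal flows by counting zeros of exponential sums. Theorem 3.1 differs in giving an exact characterization with unrestricted real parameters at every position.

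Several ingredients come from automata theory and complexity. The packing argument in step (i) goes back to Rabin (1963). Search programs are a variant of the turtle programs of Schwentick et al. (2001). The use of Markov's inequality follows Nisan and Szegedy (1994). Almeida et al. (2009) characterize the finite monoids with exact triangular representations, whereas our matrices vary with time and represent the rule only approximately. The closest structural analogue is the theorem of Szegedy (1993) that bounded communication across all partitions yields a program over a finite commutative monoid.

Theorem 3.3 is in the spirit of the communication classification of Tesson and Thérien (2005). The boundary of row (d) is their boundary for linear communication, and our reduction for that row follows their use of disjointness and inner product. The other boundaries are governed by the difference monoid and by the positivity of the gates.

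## 7 Conclusion

At a size independent of the horizon, token-gated selective stacks approximate exactly the rules of two-variable logic with position-dependent labels. A short convolution adds the successor relation. Each round of gating on discrete earlier features adds one level of logical composition. For a single layer, every regular language with a blank has one of four width regimes.

These results concern discrete outputs approximated with a fixed margin. They do not cover signed or complex gates, gates that read unrounded states, or thresholds applied to unbounded counters. The sentence in Theorem 3.1 may be very large. For a single layer without a blank token, the theorem gives a necessary condition, and we do not have an exact description.

## A Proof of the single-layer classification

Constants in this appendix depend on the language and on $\varepsilon$. A *product* is a function $\prod_t g_t(x_t)$, and it is *positive* if all its factors are. We represent monoid elements by words, padded with blanks to any required length. The four conditions of Theorem 3.3 are exhaustive, and the bounds below show that they are exclusive.

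### A.1 From scans to sums of products

Fix the last token to be a blank. A single layer of width $N$ has output

$$\widehat y_T=\sum_{i=1}^N c_i\sum_{s=1}^T b_{i,s}(x_s)\prod_{r=s+1}^T\lambda_{i,r}(x_r).$$

This is a sum of $NT$ products. If we subtract the outputs for two prefixes of equal length, all later injections cancel. What remains is a linear combination of $N$ positive products in the suffix. Such a combination therefore approximates each integer-valued function

$$v\mapsto f(uvw)-f(u'vw) \tag{10}$$

within $2\varepsilon<1/2$, on words $v$ of length $T-O(1)$.

Finitely many functions (10) determine the image of $v$ in $M'$. Likewise, finitely many functions $v\mapsto f(uvw)$ determine its image in $M$. Different values of these tests place their approximants in disjoint compact boxes, where a fixed polynomial can decode them. Hence, on words of length $T-O(1)$ and to any fixed accuracy:

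- **(F1)** every function of the image in $M'$ is approximated by a linear combination of $(N+1)^{O(1)}$ positive products;
- **(F2)** every function of the image in $M$ is approximated by a sum of $(NT)^{O(1)}$ products.

### A.2 Upper bounds

Any positive gates can be rescaled into $(0,1)$, with the clock compensating in the injections and the readout. We therefore need only positivity.

**Rows (a) and (b).** Suppose that $M'$ is aperiodic with central idempotents. We use the division into frequent and rare letters found in Amarilli and Paperman (2023).

By Ramsey's theorem there is a $k$ such that any word $v$ with at least $k$ occurrences of a letter $a$ has a factor whose image $e=ay$ is idempotent. Then $ea$ is a unit of the finite monoid $eM'$, and aperiodicity gives $ea=e$. Writing $a^\omega$ for the idempotent power of $a$, we obtain $v\approx av\approx a^\omega v$. The central element $a^\omega$ absorbs every occurrence of $a$. Thus the image of $v$ is determined by the set of nonblank letters that occur at least $k$ times, together with the subword formed by the other nonblank letters.

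Put $D_a(v)=f(av)-f(v)$. This depends only on the image of $v$ in $M'$, and it vanishes if $a$ is a blank. Telescoping gives

$$f(x_{1:t})=f(\text{empty word})+\sum_{s\le t}D_{x_s}(x_{s+1:t}). \tag{11}$$

If $a$ occurs at least $k$ times in $v$, then $av\approx v$, so $f(a^{j+1}v)-f(a^jv)=D_a(v)$ for every $j$. Since $f$ is bounded, $D_a(v)=0$. Hence $D_a$ is a fixed linear combination of functions

$$\mathbf 1[v|_B=c_1\cdots c_j]\prod_{b\notin B,\ b\text{ nonblank}}\mathbf 1[b\text{ occurs at least }k\text{ times in }v]. \tag{12}$$

Here $B$ is a set of nonblank letters containing $a$, the word $v|_B$ is the subword of $v$ on $B$, and each letter occurs fewer than $k$ times in $c_1\cdots c_j$.

For weights $\omega_i(t)\ge0$, consider the coefficient of $z_1\cdots z_j$ in

$$\prod_{t=1}^T\Bigl(\mathbf 1[v_t\notin B]+\sum_{i=1}^j z_i\,\omega_i(t)\,\mathbf 1[v_t=c_i]\Bigr). \tag{13}$$

It is a limit of mixed difference quotients at $0$, and hence a limit of linear combinations of $2^j$ positive products. It equals the sum of $\prod_i\omega_i(t_i)$ over all enumerations $t_1,\dots,t_j$ of the $B$-positions of $v$ with $v_{t_i}=c_i$. In particular, it vanishes unless $v|_B$ is a rearrangement of $c_1\cdots c_j$.

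With all weights equal to $1$, (13) tests exact letter counts. This handles the count tests in (12) with a bounded number of products. If $M'$ is commutative, only counts are needed.

Otherwise we must also impose $t_1<\dots<t_j$. The function $\mathbf 1[t<t']$ is the sum, over dyadic intervals, of $\mathbf 1[t\in\text{left half}]\,\mathbf 1[t'\in\text{right half}]$. It is thus an inner product of vectors of squared norm at most $\lceil\log_2T\rceil$. By the lemma of Johnson and Lindenstrauss (1984), for any fixed $\tau>0$ it has an entrywise $\tau$-approximation of rank $O(\log^3T)$.

Substitute this approximation in $\prod_i\mathbf 1[t_i<t_{i+1}]$, expand, and split each weight into its positive and negative parts. We obtain $(\log T)^{O(1)}$ expressions (13). The error in $D_a(v)$ is $O(\tau)$. When $a$ occurs at least $k$ times in $v$, the error can be made arbitrarily small.

Normalize each positive product in the approximation of $D_a$ to have factor $1$ on blanks. Give it one coordinate, with its factors as gates and injection $\mathbf 1[x_t=a]$. These coordinates, and one more for the constant, approximate (11) at every time. Only the last $k$ occurrences of each letter contribute an error of order $\tau$, so a fixed small $\tau$ suffices. The width is $O(1)$ in row (a) and $(\log T)^{O(1)}$ in row (b).

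**Row (c).** The regular representation of $M$ is triangular in a suitable complex basis. Expanding over monotone index paths writes $f$, on words of length $T$, as a sum of $T^{O(1)}$ complex products. For one such product $\prod_t(g_t+\mathrm i g'_t)$, consider

$$\prod_t(\alpha+\beta g_t+\beta'g'_t).$$

This is a polynomial of degree $T$ in three variables, and it is a positive product near $(1,0,0)$. Interpolation expresses its value at $(0,1,\mathrm i)$ through $(T+1)^3$ such positive products. Take real parts of the coefficients, and give each product one coordinate, injected at time $1$. At time $t<T$, the readout supplies the factors of the remaining blanks.

**Row (d).** The bound $2^{O(T)}$ is Theorem 3.1 of Maruyama (2026).

### A.3 Lower bounds

**Row (b).** Choose letters with $ab\not\approx ba$, and a function (10) that separates these words. Put one $a$ at an even position, one $b$ at an odd position, and blanks elsewhere. Indexing rows and columns by the two positions gives an integer matrix with $\Omega(T)$ distinct rows. It has an approximation of rank at most $N$ and error at most $2\varepsilon<1/2$. The packing argument used for (4) gives $N=\Omega(\log T)$.

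**Row (c).** By (F1), any Boolean test on $M'$ is approximated within $1/4$ by $n=(N+1)^{O(1)}$ positive products. Regard them as a diagonal system, and multiply its output by $4/5$. The output is then bounded by $1$, with gap $\gamma=2/5$. It suffices to prove that $T\le n^{O(1)}$.

Suppose first that $M'$ is not aperiodic. Choose a word $s$ with an idempotent power $e=s^k$ such that $es\ne e$. Let $\diamond$ be a run of $|s|$ blanks, and put

$$x=s^k\diamond,\qquad y=\diamond\, s^k,\qquad z=s^{k+1},\qquad w=\diamond\, s^{k-1}\diamond .$$

The words $z,w$ are complementary crossovers of $x,y$. Proposition 4.2, applied to the test for the value $e$, gives $T=O(n^{10})$.

Suppose instead that $es\ne se$ for some idempotent $e$. Then $ese$ differs from $es$ or from $se$. Sums of positive products are preserved by reversal, so we may assume that $ese\ne es$. Use the test for the value $es$.

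Lay out one copy of $e$, followed by $n+1$ groups. Each group has a slot for $s$ and then $\ell$ blocks, with $\ell$ as in (8). A block is either blank or $e$, and both options count as safe. Run the cancellation step in the proof of Proposition 4.2, leaving the slots blank, until a group admits no cancellation. That group has $m$ blocks in which every uncancelled coordinate has spread at most $\delta/2$.

Put $s$ in the slot of that group. Let $m$ bits choose between blank and $e$ in those $m$ blocks, and fill everything still unassigned with blanks. The leading word has value $es$ when all bits are zero, and $ese$ when one bit is set. The cancellations change the output by at most $\gamma/8$. Cancelled coordinates vanish identically, so their entries can be set to zero. This contradicts Lemma 4.1. Hence the layout does not fit in the horizon, and $T=O(n\ell)=n^{O(1)}$.

**Row (d).** Let $\overline M$ be the image of $M$ under an irreducible representation of dimension at least $2$. By Burnside's theorem, it spans the full matrix algebra. Its elements of least nonzero rank span a nonzero ideal, so one of them has nonzero trace. A power of that element is an idempotent $e$ of the same rank. By minimality of this rank, $K=e\overline Me\setminus\{0\}$ is a finite group. It spans the endomorphisms of the range of $e$.

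We construct a block in which each position depends on at most one of two bits $i,j$. Its value will be some $\kappa\in e\overline Me\setminus\{e\}$ if $i=j=1$, and $e$ otherwise.

If $e$ has rank at least $2$, choose noncommuting $g,h\in K$. Use $e\,g^ih^jg^{-i}h^{-j}$, with inverses taken in $K$.

If $e$ has rank $1$, write $ese=\chi(s)e$. A full matrix algebra of size at least $2$ has no nonzero multiplicative linear functional. Hence $\chi(ab)\ne\chi(a)\chi(b)$ for some $a,b\in\overline M$. Consider the block $e\,a^ie^jb^i\,e$, where zeroth powers are blanks. It has value $e$ for $i=0$. For $i=1$, its values are $\chi(ab)e$ and $\chi(a)\chi(b)e$. At least one is nonzero, and after complementing $j$ if necessary it is the value for $j=0$. Appending its inverse in $K$ when $i=1$ gives the required block.

Concatenate $k=\Theta(T)$ blocks, controlled by two sets $I,J\subseteq[k]$. The test for total value $e$ is a Boolean function $\varphi(|I\cap J|)$ with $\varphi(0)\ne\varphi(1)$. For every such $\varphi$, any real matrix that approximates $[\varphi(|I\cap J|)]_{I,J}$ entrywise within $1/12$ has rank $2^{\Omega(\sqrt k)}$. This bound is due to Razborov (2003); it also follows from Sherstov (2011, Theorem 1.4) and the approximate-degree bound of Nisan and Szegedy (1994).

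Each product in (F2) restricts to a matrix of rank at most $1$ in $(I,J)$. Therefore $(NT)^{O(1)}\ge2^{\Omega(\sqrt T)}$, which gives $N\ge2^{\Omega(\sqrt T)}$. This completes the proof of Theorem 3.3. □
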